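\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\def\N{\mathbb N}
\def\R{\mathbb R}
\def\ip#1{\langle #1\rangle}
\def\norm#1{\Vert #1\Vert}
\def\normmax#1{\norm{#1}_{\infty}}
\def\pf{\noindent{\bf Proof. }}
\def\epf{\hfill{\rule{0.5em}{0.5em}}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{\uppercase{Almost everywhere convergence for odd proximal mappings
nonexpansive in the maximum norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{footnotesize}
Let $F$ be the proximal mapping of an even convex functional on $L^2$, and
suppose that $F$ is nonexpansive in the maximum norm. We prove that its
iterates converge almost everywhere and satisfy L\'epingle's jump inequality
with an absolute constant. If $F$ also preserves order, we obtain the maximal
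inequality and almost everywhere convergence in every $L^q$, $1<q<\infty$.
This extends Stein's maximal theorem to nonlinear operators. Without symmetry,
the iterates of an order preserving proximal mapping which is nonexpansive in
the maximum norm can diverge almost everywhere and in norm. We give
applications to parallel minimization and to nonlinear diffusions.
\end{footnotesize}
\end{abstract}

\section{Introduction.}\label{int}
Our starting point is the paper of Addou and Benahmed \cite{AB} on parallel
algorithms for the problem
\begin{equation}
F(x^*)=x^*
\end{equation}
in a product of euclidean spaces, one for each processor. They consider
operators which are both firmly nonexpansive in the euclidean norm and
nonexpansive in the maximum norm. Their applications use the Jacobi algorithm
$x^{p+1}=F(x^p)$ for a proximal mapping, and there the second condition is not
needed. We ask what it adds. We show that, for the proximal mapping of an even
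functional, it bounds the oscillations of the individual processors,
independently of their number. The natural setting for such a statement is a
measure space of processors, where it gives almost everywhere convergence.

In a Hilbert space the proximal algorithm converges weakly when a solution
exists (Rockafellar \cite{Ro}). It need not converge in norm (Baillon
\cite{Ba}, G\"uler \cite{Gu}), but it does when the functional is even (Bruck
\cite{Bru}, Br\'ezis and Lions \cite{BL}). For \emph{linear} self-adjoint
Markov operators there is also a pointwise theory. It consists of the maximal
theorem of Stein \cite{St1,St2} and Rota \cite{Rota}, and of variation and jump
inequalities (Le Merdy and Xu \cite{LX}, Mirek, Stein and Zorin-Kranich
\cite{MSZ}) modelled on that of L\'epingle \cite{Le}. Its tools are the
spectral theorem, analytic interpolation and dilations, all of which use
linearity. For nonlinear order preserving operators, Wittmann \cite{Wi} proved
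a pointwise theorem for recursively defined averages, while Krengel \cite{Kr}
showed that the usual averages of the iterates can diverge. To our knowledge,
Stein's theorem has not been extended to a general class of nonlinear proximal
mappings or gradient flows.

Section \ref{pre} describes the setting. In section \ref{con} we prove the jump
inequality and almost everywhere convergence in $L^2$, when $F$ is nonexpansive
in the maximum norm and the functional is even, or satisfies a weaker symmetry
condition. In section \ref{max} we prove Stein's theorem for all $1<q<\infty$
when the functional is even and $F$ also preserves order. Section \ref{nec}
shows that these results fail without symmetry. Applications are given in
section \ref{app}. Throughout, all the components are updated at each step.

\section{Preliminaries on proximal algorithms.}\label{pre}
Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $K$ a separable real
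Hilbert space, with inner product $\xi\cdot\eta$ and norm $|\xi|$. Put
$H=L^2(\Omega;K)$. We write $\ip{x,y}=\int x\cdot y\,d\mu$ whenever the
integral exists, $\norm{x}_q$ for the $L^q$ norm and $\norm{x}=\norm{x}_2$.
The value $x(\omega)$ is the block held by the processor $\omega$. The setting
of \cite{AB} corresponds to a finite set $\Omega$ with the counting measure.

Let $f:H\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and
let $F=(I+\partial f)^{-1}$. The Jacobi algorithm is
\begin{equation}\label{algo}
x^{p+1}=F(x^p),\qquad p=0,1,\dots
\end{equation}
We shall use the following conditions. The first three are those of \cite{AB}.

\medskip\noindent
$(h_1)$ $\exists u\in H,\ F(u)=u$, that is, $u$ minimizes $f$.\\
$(h_2)$ $\forall x,y\in H,\ \normmax{F(x)-F(y)}\le\normmax{x-y}$.\\
$(h_3)$ $\forall x,y\in H,\ \norm{F(x)-F(y)}^2\le\ip{F(x)-F(y),x-y}$.\\
$(h_4)$ $\exists a\in(0,1],\ \forall x\in H,\ f(u-ax)\le f(u+x)$, with $u$ as
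in $(h_1)$.\\
$(h_5)$ $K=\R$, and $x\le y$ implies $F(x)\le F(y)$.

\medskip\noindent
Every proximal mapping satisfies $(h_3)$. If $f$ is even, then $F$ is odd and
$(h_1)$, $(h_4)$ hold with $u=0$, $a=1$. Conditions like $(h_4)$ were used for
norm convergence by Okochi \cite{Ok}. When $(I+\lambda\partial f)^{-1}$
satisfies $(h_2)$ and $(h_5)$ for every $\lambda>0$, we call $f$ a
\emph{nonlinear Dirichlet form}, following Cipriani and Grillo \cite{CG} (see
also \cite{BC,BH}).

The linear result which we extend is the following.

\begin{theorem}\label{stein}
Let $F$ be a linear, self-adjoint, positive semidefinite operator on
$L^2(\Omega)$ which preserves order and is nonexpansive in $L^1$ and
$L^\infty$. Let $1<q<\infty$ and $x\in L^q$. Then $F^px$ converges almost
everywhere and $\norm{\sup_p|F^px|}_q\le C_q\norm{x}_q$.
\end{theorem}
\pf See Stein \cite{St1}. \epf

\begin{remark}
Such an operator is the proximal mapping of a quadratic functional, possibly
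with infinite values. So Theorem \ref{stein} is the quadratic case of Theorem
\ref{thmax} below. We do not use it in the proofs.
\end{remark}

We work with the Moreau envelope
\[
e(x)=\min_{y\in H}\Big(f(y)+\tfrac12\norm{x-y}^2\Big)
=f(F(x))+\tfrac12\norm{x-F(x)}^2 .
\]
It is convex and continuously differentiable, $e\le f$, and $\nabla e=I-F$
(see \cite{Bre}). For $r>0$ we denote by $\pi_r$ the projection of $K$ onto
its closed ball of radius $r$ centred at $0$. Applied pointwise, it is the
projection of $H$ onto $\{h:\normmax{h}\le r\}$.

Inequalities like the next ones are known for nonlinear Dirichlet forms
\cite{CG,BH}. We give the proof because our hypothesis concerns a single
resolvent.

\begin{lemma}\label{exchange}
Let $C\subset H$ be nonempty, closed and convex, and suppose that $x-y\in C$
implies $F(x)-F(y)\in C$. Let $x,y\in H$ and let $h$ be the projection of $y-x$
onto $C$. Then
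\begin{equation}\label{ex}
e(x+h)+e(y-h)\le e(x)+e(y).
\end{equation}
This applies to $C=\{\normmax{h}\le r\}$ under $(h_2)$, and to
$C=\{0\le h\le r\}$ under $(h_2)$ and $(h_5)$. If $f$ is even and $(h_2)$
holds, then for $v\in H$, $r>0$ and $0\le t\le2$,
\begin{equation}\label{fold}
e(v-t\pi_rv)\le e(v)\qquad\text{and}\qquad\ip{\nabla e(v),\pi_rv}\ge0 .
\end{equation}
\end{lemma}
\pf Put $s=y-x-h$, so that $\ip{h-k,s}\ge0$ for all $k\in C$. For any $z\in H$
we may take $k=F(z+h)-F(z)$, which gives
$\ip{\nabla e(z+h)-\nabla e(z),s}\ge0$. Integrating along $z=x+ts$,
$0\le t\le1$, we get
\[
e(x+h+s)-e(x+h)-e(x+s)+e(x)\ge0,
\]
which is (\ref{ex}). If $f$ is even, so is $e$. Then (\ref{ex}) with $x=-v$,
$y=v$ and radius $2r$ reads $e(v-2\pi_rv)\le e(v)$. Both parts of (\ref{fold})
follow by convexity. \epf

\section{Convergence of the algorithm.}\label{con}
For $\varepsilon>0$ and $\omega\in\Omega$, let $N_\varepsilon(\omega)$ be the
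supremum of the integers $n$ for which there are times
$s_1<t_1\le s_2<t_2\le\dots\le s_n<t_n$ with
\[
|x^{t_i}(\omega)-x^{s_i}(\omega)|>\varepsilon,\qquad i=1,\dots,n .
\]
These times may depend on $\omega$. The sequence $\{x^p(\omega)\}$ converges if
and only if $N_\varepsilon(\omega)<\infty$ for every $\varepsilon>0$.

\begin{theorem}\label{thjump}
Suppose $(h_1)$, $(h_2)$ and $(h_4)$. Then for every $x^0\in H$ the algorithm
(\ref{algo}) converges almost everywhere and in $H$ to a minimizer $x^*$ of
$f$, and for every $\varepsilon>0$,
\begin{equation}\label{jump}
\varepsilon^2\int_\Omega N_\varepsilon\,d\mu\le
\frac{48}{a}\Big(\norm{x^0-u}^2-\norm{x^*-u}^2\Big).
\end{equation}
\end{theorem}

As in the linear theory (Bourgain \cite{Bo}), we separate long and short
variations. Here the cuts are made when the energy has been halved. The long
variations are then followed by the play operator of hysteresis theory
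\cite{KP}, run backwards in time so that (\ref{ex}) keeps its energy small.

\medskip
\pf We may assume $u=0$ and $f(0)=0$. Then $f\ge0$ and $e\ge0$. By $(h_4)$ and
the definition of $e$, we have $e(-aw)\le e(w)$ for all $w$. Put
\[
g^p=x^p-x^{p+1}=\nabla e(x^p),\qquad e_p=e(x^p),\qquad
\delta_p=\norm{x^p}^2-\norm{x^{p+1}}^2 .
\]
\begin{enumerate}[(\it i)]
\item \emph{Energy estimates.} We have
\[
e_p=f(x^{p+1})+\tfrac12\norm{g^p}^2,\qquad
\tfrac12\delta_p=\ip{g^p,x^{p+1}}+\tfrac12\norm{g^p}^2 .
\]
Since $g^p\in\partial f(x^{p+1})$, also $0\le f(x^{p+1})\le\ip{g^p,x^{p+1}}$.
With $e_{p+1}\le f(x^{p+1})$ this gives
\begin{equation}\label{energy}
\norm{g^p}^2\le2(e_p-e_{p+1}),\qquad e_p\le\tfrac12\delta_p,\qquad
\ip{g^p,x^p}-e_p\le\tfrac12\delta_p .
\end{equation}
So $\delta_p\ge0$, the sum $D=\sum_p\delta_p$ is finite, and $e_p$ decreases to
$0$. Convexity gives $e(-aw)\ge e_p+\ip{g^p,-aw-x^p}$, hence
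\begin{equation}\label{test}
-\ip{g^p,w}\le\frac1a\Big(\tfrac12\delta_p+e(w)\Big),\qquad\forall w\in H .
\end{equation}
For $k<l$, taking $w=x^l$ we obtain, as in Bruck's argument,
\[
\norm{x^k-x^l}^2=\sum_{p=k}^{l-1}\big(\delta_p-2\ip{g^p,x^l}\big)
\le\Big(1+\frac2a\Big)\sum_{p=k}^{l-1}\delta_p .
\]
Thus $x^p$ converges in $H$ to a fixed point $x^*$ of $F$, and
$D=\norm{x^0}^2-\norm{x^*}^2$.

\item \emph{Short variations.} Let $p_0=0$, and let $p_{j+1}$ be the first
$p>p_j$ with $e_p\le e_{p_j}/2$. Put
\[
I_j=\{p_j,\dots,p_{j+1}-1\},\qquad y^j=x^{p_j},\qquad
L_j=\sum_{p\in I_j}|g^p| .
\]
For $p\in I_j$ we have $e_{p_j}\le2e_p$. By the Cauchy--Schwarz inequality and
(\ref{energy}),
\[
\int L_j^2\,d\mu\le\#I_j\sum_{p\in I_j}\norm{g^p}^2\le2\,\#I_j\,e_{p_j}
\le4\sum_{p\in I_j}e_p\le2\sum_{p\in I_j}\delta_p .
\]
Therefore
\begin{equation}\label{short}
\int\sum_jL_j^2\,d\mu\le2D .
\end{equation}

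\item \emph{Long variations.} Fix $m\ge1$ and $r>0$, and define
\[
w^m=y^m,\qquad w^j=y^j+\pi_r(w^{j+1}-y^j),\quad j=m-1,\dots,0 .
\]
Then $|w^j-y^j|\le r$. Lemma \ref{exchange} and $e\ge0$ give
$e(w^j)\le e(y^j)+e(w^{j+1})$. As $e(y^{j+1})\le e(y^j)/2$, a descending
induction gives $e(w^j)\le2e(y^j)$. So for $j<m$ and $p\in I_j$ we have
$e(w^{j+1})\le2e_p\le\delta_p$, and by (\ref{test}),
\begin{equation}\label{cross}
-\ip{y^j-y^{j+1},w^{j+1}}=-\sum_{p\in I_j}\ip{g^p,w^{j+1}}
\le\frac3{2a}\sum_{p\in I_j}\delta_p .
\end{equation}
Where $w^j\ne w^{j+1}$, the vector $y^j-w^j$ has length $r$ and the direction
of $w^j-w^{j+1}$. With $U_j=y^j\cdot w^j-\frac12|w^j|^2$ we thus have,
pointwise,
\begin{align*}
r|w^j-w^{j+1}|&=(y^j-w^j)\cdot(w^j-w^{j+1})\\
&=U_j-U_{j+1}-(y^j-y^{j+1})\cdot w^{j+1}-\tfrac12|w^j-w^{j+1}|^2 .
\end{align*}
Moreover $U_0\le\frac12|y^0|^2$ and $U_m=\frac12|y^m|^2$. Summing, integrating
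and using (\ref{cross}), we get
\begin{equation}\label{long}
r\int\sum_{j<m}|w^j-w^{j+1}|\,d\mu\le\frac D2+\frac{3D}{2a}\le\frac{2D}a .
\end{equation}

\item \emph{Counting the jumps.} Take $r=\varepsilon/4$ and fix $\omega$.
Consider times $s<t<p_m$ with $|x^t-x^s|>\varepsilon$, say $s\in I_j$ and
$t\in I_k$. If $j<k$, put
\[
A=\sum_{s\le p<p_{j+1}}|g^p|,\qquad B=\sum_{p_k\le p<t}|g^p|,\qquad
W=\sum_{j<i<k}|w^i-w^{i+1}| .
\]
If $j=k$, put $A=\sum_{s\le p<t}|g^p|$ and $B=W=0$. In both cases
$\varepsilon<A+B+W+2r$. Using $A\le\varepsilon/8+2A^2/\varepsilon$ and the same
for $B$, we obtain
\[
\varepsilon^2<8(A^2+B^2)+16rW .
\]
Different jumps of an admissible family use disjoint sets of indices, and each
sum $A$ or $B$ stays within one of the sets $I_j$. So a family of $n$ jumps
before time $p_m$ satisfies
\[
n\varepsilon^2\le8\sum_jL_j^2+16r\sum_{j<m}|w^j-w^{j+1}| .
\]
By (\ref{short}) and (\ref{long}), the integral of the right side is at most
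$16D+32D/a\le48D/a$. Letting $m\to\infty$ gives (\ref{jump}) by monotone
convergence. Hence almost everywhere $N_{1/k}<\infty$ for all $k\ge1$. So $x^p$
converges almost everywhere, necessarily to $x^*$. \epf
\end{enumerate}

\section{The maximal inequality.}\label{max}
In this section $K=\R$.

\begin{theorem}\label{thmax}
Suppose that $f$ is even and that $(h_2)$ and $(h_5)$ hold. Let $1<q<\infty$.
Then $F$ extends from $L^2\cap L^q$ to a nonexpansive mapping of $L^q$. For
every $x^0\in L^q$ the algorithm (\ref{algo}) converges almost everywhere and
in $L^q$, and
\begin{equation}\label{maxineq}
\Big\Vert\sup_{p\in\N}|x^p|\Big\Vert_q\le C_q\norm{x^0}_q ,
\end{equation}
where $C_q$ depends only on $q$.
\end{theorem}

The proof builds on two known ideas. The first is that Doob's inequality comes
from an inequality valid along each trajectory (Acciaio et al.\ \cite{ABP}).
The second is that a maximal function is a subsolution. Carneiro and Svaiter
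\cite{CS} used this to bound its Dirichlet energy, and Bortz, Egert and Saari
\cite{BES} did so for the $p$-Laplace flow. Lemma \ref{key} below connects the
two ideas. Since $F$ is nonlinear, convergence for $q<2$ does not follow from
(\ref{maxineq}) by the usual density argument, and it is proved separately.

For $r>0$ let $\varphi_r(t)=\int_0^t\pi_r(\tau)\,d\tau$ and
$\Phi_r(x)=\int\varphi_r(x)\,d\mu$. For $1<q<2$ let
$d\nu(r)=(q-1)(2-q)r^{q-3}dr$ on $(0,\infty)$. Direct integration gives
\begin{equation}\label{nu}
\int\pi_r(t)\,d\nu(r)=|t|^{q-2}t,\qquad
\int\varphi_r(t)\,d\nu(r)=\frac{|t|^q}q,\qquad
\nu([m,\infty))=(q-1)m^{q-2}.
\end{equation}
The three lemmas below are stated under the hypotheses of Theorem \ref{thmax}.
In particular $F(0)=0$. We keep the notation $g^p=x^p-x^{p+1}$.

\begin{lemma}\label{dissip}
For $x,y\in H$ and $1\le q<\infty$ we have $\norm{F(x)-F(y)}_q\le\norm{x-y}_q$.
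If $1<q<2$ and $x^0\in L^2\cap L^q$, then $\ip{g^p,\pi_rx^p}\ge0$ for all $p$
and $r$, and
\begin{equation}\label{sumq}
\int\sum_{p\ge0}\ip{g^p,\pi_rx^p}\,d\nu(r)\le\frac8{q-1}\norm{x^0}_q^q .
\end{equation}
\end{lemma}
\pf
\begin{enumerate}[(\it i)]
\item The mapping $F$ is the gradient of $G=\frac12\norm{\cdot}^2-e$. For
$s\in L^1\cap L^2$, $k\in L^2\cap L^\infty$ and $\tau>0$, $(h_2)$ gives
\begin{multline*}
G(y+s+\tau k)-G(y+s)-G(y+\tau k)+G(y)\\
=\int_0^1\ip{F(y+ts+\tau k)-F(y+ts),s}\,dt\le\tau\normmax{k}\norm{s}_1 .
\end{multline*}
Divide by $\tau$ and let $\tau\to0$. As $k$ is arbitrary, $F$ is nonexpansive
in $L^1$. Now put $z=y+\pi_r(x-y)$. Then $|F(x)-F(y)|\le|F(x)-F(z)|+r$, so
\[
\int(|F(x)-F(y)|-r)_+\,d\mu\le\norm{x-z}_1=\int(|x-y|-r)_+\,d\mu .
\]
Integration against $r^{q-2}dr$ gives the first assertion for $q>1$.

\item Let $x\in H$, $x'=F(x)$, $b=\pi_rx$, $b'=\pi_rx'$ and $s=x-b$. Then
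\[
\Phi_r(x)=\tfrac12\norm{b}^2+r\norm{s}_1,\qquad
\Phi_r(x')=\ip{x',b'}-\tfrac12\norm{b'}^2 .
\]
By (\textit{i}), $\ip{F(s),b'}\le r\norm{s}_1$. By $(h_3)$, the vector
$y=x'-F(s)$ satisfies $\norm{2y-b}\le\norm{b}$, so that
\[
\ip{y,b'}\le\tfrac12\ip{b,b'}+\tfrac14\big(\norm{b}^2+\norm{b'}^2\big).
\]
It follows that
\begin{equation}\label{entropy}
\Phi_r(x)-\Phi_r(x')\ge\tfrac14\norm{\pi_rx-\pi_rx'}^2 .
\end{equation}

\item Write $\sigma(t)=|t|^{q-2}t$. For real $t\ne t'$ and $m=\max(|t|,|t'|)$
we have $|\sigma(t)-\sigma(t')|\le2m^{q-2}|t-t'|$, as one sees by treating
equal and opposite signs separately. By (\ref{nu}),
\[
(t-t')(\sigma(t)-\sigma(t'))\le\frac2{q-1}\int|\pi_rt-\pi_rt'|^2\,d\nu(r).
\]
Put $\Delta_p=(\norm{x^p}_q^q-\norm{x^{p+1}}_q^q)/q$. Integrating
(\ref{entropy}) against $\nu$ gives
\[
\ip{g^p,\sigma(x^p)-\sigma(x^{p+1})}\le\frac{8\Delta_p}{q-1},
\]
and convexity gives $\ip{g^p,\sigma(x^{p+1})}\le\Delta_p$. Hence
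\[
\int\ip{g^p,\pi_rx^p}\,d\nu(r)=\ip{g^p,\sigma(x^p)}
\le\frac{q+7}{q-1}\,\Delta_p .
\]
The integrand is nonnegative by (\ref{fold}). Summing over $p$ and using
$q+7\le8q$, we get (\ref{sumq}). \epf
\end{enumerate}

\begin{lemma}\label{key}
Let $r>0$, $0<\theta<1$ and $c=1-\theta$. Let $x,M\in H$ satisfy
$M\ge x\ge-r$, and put $\psi=\pi_{\theta r}\big((M-cx)_+\big)$. Then
\[
-\ip{\nabla e(x),\psi}\le\ip{\nabla e(M),\psi}+2\ip{\nabla e(x),\pi_rx}.
\]
\end{lemma}
\pf Put $b=\pi_rx$ and $w=x-\theta b$. Where $x\le r$ we have $b=x$ and $w=cx$.
Where $x>r$, both $M-w$ and $M-cx$ are at least $\theta r$. So $\psi$ is the
projection of $M-w$ onto $\{0\le h\le\theta r\}$. Let $v=w+\psi$. By
(\ref{ex}), (\ref{fold}) and convexity,
\[
e(v)\le e(w)+e(M)-e(M-\psi)\le e(x)+\ip{\nabla e(M),\psi}.
\]
Now $v=(x-b)+(cb+\psi)$, with $x-b\ge0$ and $|cb+\psi|\le r$. Where $x-b>0$ we
have $cb+\psi=r$. Hence $\pi_rv=cb+\psi$ and $v-2\pi_rv=x-(1+c)b-\psi$. By
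(\ref{fold}) and convexity again,
\[
e(v)\ge e(v-2\pi_rv)\ge e(x)-\ip{\nabla e(x),(1+c)b+\psi}.
\]
It remains to compare the two bounds and to use $\ip{\nabla e(x),b}\ge0$. \epf

\begin{lemma}\label{doob}
Let $r,\theta,c$ be as in Lemma \ref{key}. Let $x^0\in H$ with $x^0\ge-r$, let
$n\in\N$, and put $M=\max_{p\le n}x^p$ and $X=\max_{p\le n}|x^p|$. Then
\begin{equation}\label{star}
\Phi_{\theta r}\big((M-cx^0)_+\big)\le5\theta\ip{X,\pi_rX}
+2\sum_{p<n}\ip{g^p,\pi_rx^p}.
\end{equation}
\end{lemma}
\pf If $x\ge-r$, then $F(x)\ge F(\min(x,0))\ge-r$ by $(h_5)$ and $(h_2)$. So
$x^p\ge-r$ for all $p$. For $p\le n$ put
\[
M^p=\max_{p\le l\le n}x^l,\qquad Z^p=M^p-cx^p,\qquad
\psi^p=\pi_{\theta r}(Z^p_+)\ge0 .
\]
Let $p<n$. By $(h_5)$ we have $F(M^p)\ge M^{p+1}$, that is,
$\nabla e(M^p)\le M^p-M^{p+1}$. The function $t\mapsto\varphi_{\theta r}(t_+)$
is convex, with derivative $\pi_{\theta r}(t_+)$. By Lemma \ref{key},
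\begin{align*}
\Phi_{\theta r}(Z^p_+)-\Phi_{\theta r}(Z^{p+1}_+)
&\le\ip{\psi^p,M^p-M^{p+1}}-c\ip{\psi^p,g^p}\\
&\le2\ip{\psi^p,M^p-M^{p+1}}+2\ip{g^p,\pi_rx^p}.
\end{align*}
Where $M^p>M^{p+1}$ we have $M^p=x^p$, so $Z^p=\theta x^p$ and
$\psi^p\le\theta\pi_rX$. Consequently
\[
\sum_{p<n}\ip{\psi^p,M^p-M^{p+1}}\le\theta\ip{\pi_rX,M^0-M^n}
\le2\theta\ip{X,\pi_rX}.
\]
Finally $\Phi_{\theta r}(Z^n_+)=\theta^2\Phi_r(x^n_+)\le\theta\ip{X,\pi_rX}$.
Summation over $p$ gives (\ref{star}). \epf

\noindent{\bf Proof of Theorem \ref{thmax}.} The extension of $F$ exists by
Lemma \ref{dissip}. It is odd and preserves order, so $|x^p|\le F^p(|x^0|)$. By
density and monotone convergence, it suffices to prove (\ref{maxineq}) for
$0\le x^0\in L^2\cap L^q$, with $X=\max_{p\le n}x^p$ in place of the supremum.
Note that $X\in L^q$.
\begin{enumerate}[(\it i)]
\item \emph{The inequality for $1<q<2$.} Since $x^0\ge0$, (\ref{star}) holds
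for every $r>0$, with $M=X$. Integrate it against $\nu$, using
$\varphi_{\theta r}(t)=\theta^2\varphi_r(t/\theta)$, (\ref{nu}) and
(\ref{sumq}). We get
\[
\frac{\theta^{2-q}}q\norm{X-cx^0}_q^q\le5\theta\norm{X}_q^q
+\frac{16}{q-1}\norm{x^0}_q^q .
\]
Choose $\theta$ with $10\,\theta^{q-1}=1/4$. Then
\[
\norm{X}_q-\norm{x^0}_q\le\norm{X-cx^0}_q\le\tfrac12\norm{X}_q
+\Big(\frac{32\,\theta^{q-2}}{q-1}\Big)^{1/q}\norm{x^0}_q ,
\]
and (\ref{maxineq}) follows.

\item \emph{The inequality for $q\ge2$.} Put $s=x^0-\pi_rx^0$. By $(h_2)$,
$X\le r+\sup_p|F^p(s)|$. Step (\textit{i}) with exponent $3/2$ gives
\[
\mu\{X>2r\}\le(C_{3/2}/r)^{3/2}\int_{\{x^0>r\}}(x^0)^{3/2}\,d\mu .
\]
Integration against $r^{q-1}dr$ gives (\ref{maxineq}).

\item \emph{Convergence in $L^q$.} For $x^0\in L^2\cap L^q$ it follows from
Theorem \ref{thjump}, (\ref{maxineq}) and dominated convergence. It extends to
all $x^0\in L^q$ because the mappings $F^p$ are nonexpansive. The limit $x^*$
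is a nonexpansive function of $x^0$.

\item \emph{Pointwise convergence for $q\ge2$.} Let $x^0\in L^q$. The function
$s=x^0-\pi_rx^0$ belongs to $L^2$, so $F^p(s)$ converges almost everywhere.
Approximating $x^0$ by $s+1_A\pi_rx^0$ with $\mu(A)<\infty$, we deduce from
$(h_2)$ that $|x^p-F^p(s)|\le r$. As $r$ is arbitrary, $x^p$ converges almost
everywhere.

\item \emph{Pointwise convergence for $1<q<2$.} Let $x^0\in L^q$, and put
$\bar x=\limsup x^p$ and $X=\sup_p|x^p|\in L^q$. Since $F$ is odd, it suffices
to prove $\bar x\le x^*$. Since $F$ preserves order and $x^*$ depends
continuously on $x^0$, it suffices to do so for the data $\max(x^0,-R)$,
$R\ge1$. So assume $x^0\ge-R$.

The functions $\min(x^0,k)$ lie in $L^2$ and tend to $x^0$ in $L^q$. As
$|\pi_rt|\le r^{2-q}|t|^{q-1}$, each term of (\ref{star}) is a continuous
function of $x^0\in L^q$. Hence (\ref{star}) holds for $x^0$ when $r\ge R$, the
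terms $\ip{g^p,\pi_rx^p}$ are nonnegative, and (\ref{sumq}) holds by Fatou's
lemma. In particular there are arbitrarily large $r>R$ for which
$\sum_p\ip{g^p,\pi_rx^p}$ converges. Take such an $r$ and $\theta=1/r$. Apply
(\ref{star}) to the algorithm started at $x^k$, and let $n\to\infty$:
\[
\Phi_1\Big(\big(\sup_{p\ge k}x^p-cx^k\big)_+\Big)\le5r^{1-q}\norm{X}_q^q
+2\sum_{p\ge k}\ip{g^p,\pi_rx^p}.
\]
Let $k\to\infty$ along a subsequence on which $x^k\to x^*$ almost everywhere.
Fatou's lemma gives
\[
\Phi_1\Big(\big(\bar x-(1-1/r)x^*\big)_+\Big)\le5r^{1-q}\norm{X}_q^q .
\]
Letting $r\to\infty$, we obtain $\Phi_1((\bar x-x^*)_+)=0$, that is,
$\bar x\le x^*$. \epf
\end{enumerate}

\section{Necessity of a symmetry condition.}\label{nec}
We now show that the behaviour found by Baillon and G\"uler occurs even for
nonlinear Dirichlet forms. The construction uses a countercurrent heat
exchanger, a device which Komisarski \cite{Ko} applied to products of
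conditional expectations. To obtain a single functional, we let heat pass in
one direction only, and we arrange that no contact is violated after it has
been used.

\begin{theorem}\label{thcounter}
Let $0<\delta<1/4$. There are a probability space $\Omega$, a nonlinear
Dirichlet form $f$ on $L^2(\Omega)$ with $f\ge f(0)=0$ and with a Lipschitz
gradient, and a set of measure $\delta$ whose indicator function $x^0$ gives
\[
\liminf_{p\to\infty}x^p\le\delta,\qquad\limsup_{p\to\infty}x^p\ge1-\delta
\qquad\text{almost everywhere.}
\]
The sequence $\{x^p\}$ does not converge in measure, and hence not in norm. The
same holds for the gradient flow of $f$ started at $x^0$, taken at integer
times.
\end{theorem}
\pf
\begin{enumerate}[(\it i)]
\item \emph{The exchanger.} Let $v(i,j)$ be the probability that a fair coin
shows $j$ heads before $i$ tails. For $i,j\ge1$ we have $v(i,0)=1$, $v(0,j)=0$,
and
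\[
v(i,j)=\tfrac12\big(v(i,j-1)+v(i-1,j)\big),\qquad v(i,j-1)\ge v(i-1,j).
\]
Take $n$ hot cells of value $1$ and $n$ cold cells of value $0$. For each pair
$(i,j)$ in lexicographic order, replace the values of the hot cell $i$ and the
cold cell $j$ by their mean. This mean is $v(i,j)$. Hot values only decrease
and cold values only increase. So after their contact, the hot cell $i$ never
exceeds the cold cell $j$. At the end, the hot cells have mean
$\eta(n)=\frac1n\sum_{i=1}^nv(i,n)$ and the cold cells have mean $1-\eta(n)$.
By the law of large numbers, $\eta(n)\to0$. Choose integers $n_k$ with
$\sum_{k\ge1}\eta(n_k)\le\delta/2$.

\item \emph{A sequence of projections.} Let $\Omega$ be the product space with
independent coordinates $\beta_k\in\{0,1\}$ and $\iota_k\in\{1,\dots,n_k\}$,
$k\ge1$, where $\beta_k=1$ with probability $\delta$ and $\iota_k$ is uniform.
Put
\begin{align*}
A_{k,i}&=\{\beta_k=1,\ \beta_{k+1}=0,\ \iota_k=i\},\\
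B_{k,j}&=\{\beta_k=0,\ \beta_{k+1}=1,\ \iota_k=j\}.
\end{align*}
Let $\tau:A_{k,i}\to B_{k,j}$ be the measure preserving bijection which leaves
the other coordinates unchanged, and let
\[
C_{k,i,j}=\{x\in L^2:\ x\le x\circ\tau\ \text{on }A_{k,i}\}.
\]
The projection onto this cone replaces each pair of values
$(s,t)=(x(\omega),x(\tau\omega))$ by
$(\min(s,\frac{s+t}2),\max(t,\frac{s+t}2))$. Let $V_k$ be the subspace of
functions which do not depend on $(\beta_k,\iota_k)$. The projection onto it
averages over these two coordinates. All these projections fix $0$ and satisfy
$(h_2)$ and $(h_5)$.

Stage $k$ consists of the cones $C_{k,i,j}$ in lexicographic order, followed by
$V_k$. List the sets of the stages $1,2,\dots$ as $C_1,C_2,\dots$, with
projections $P_1,P_2,\dots$, and put $y^0=\beta_1$, $y^m=P_my^{m-1}$. These
functions take their values in $[0,1]$.

Suppose that stage $k$ starts from $l_k+(h_k-l_k)\beta_k$, with constants
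$0\le l_k<h_k\le1$. The cones run the exchanger, rescaled to $[l_k,h_k]$, on
the cells $A_{k,i}$ and $B_{k,j}$. They leave the value $l_k$ on
$\{\beta_k=\beta_{k+1}=0\}$ and the value $h_k$ on $\{\beta_k=\beta_{k+1}=1\}$.
The projection onto $V_k$ then gives $l_{k+1}+(h_{k+1}-l_{k+1})\beta_{k+1}$,
with
\[
0\le l_{k+1}-l_k\le\eta(n_k),\qquad0\le h_k-h_{k+1}\le\eta(n_k).
\]
By induction, stage $k$ starts within $\delta/2$ of $\beta_k$ in the maximum
norm.

We claim that
\begin{equation}\label{stay}
y^l\in C_m\qquad\text{for all }l\ge m .
\end{equation}
While the exchanger of stage $k$ runs, the cones already used in this stage
contain the state, by (\textit{i}). From the projection onto $V_k$ onwards, the
state does not depend on $(\beta_k,\iota_k)$. It is also nondecreasing in
$\beta_{k+1}$. Indeed, until the projection onto $V_{k+1}$ it takes its least
value where $\beta_{k+1}=\beta_{k+2}=0$ and its greatest value where
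$\beta_{k+1}=\beta_{k+2}=1$, and afterwards it does not depend on
$\beta_{k+1}$. A function with these two properties belongs to $V_k$ and to
every $C_{k,i,j}$. This proves (\ref{stay}).

\item \emph{The functional.} Put $\varepsilon_m=2^{-m-2}\delta$. Choose in turn
weights $0<w_m\le2^{-m}$ and positive integers $t_m$ such that
\[
(1+w_m)^{-t_m}\le\varepsilon_m,\qquad2t_m\sum_{l>m}w_l\le\varepsilon_m .
\]
Let $f=\frac12\sum_{l\ge1}w_l\,{\rm dist}(\cdot,C_l)^2$, and let $f_m$ be the
sum of the first $m$ terms. Then $\nabla f=\sum_lw_l(I-P_l)$ is Lipschitz. The
mapping $Q=I-\nabla f$ is a convex combination of $I$ and the $P_l$. The point
$(I+\lambda\nabla f)^{-1}x$ is the limit of the iteration
$y\mapsto(x+\lambda Q(y))/(1+\lambda)$ started at $x$. So every resolvent of
$f$ fixes $0$ and satisfies $(h_2)$ and $(h_5)$. The same is true of $f_m$.

Fix an integer $n\ge1$, and let $R$ and $R_m$ be the resolvents of $f$ and
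$f_m$ with $\lambda=1/n$. By (\ref{stay}), $\nabla f_m(y)=w_m(y-y^m)$ on the
segment $[y^{m-1},y^m]$. There $R_m(y)=y^m+(y-y^m)/(1+w_m/n)$, and hence
\[
\normmax{R_m^{nt_m}(y^{m-1})-y^m}\le(1+w_m/n)^{-nt_m}\le\varepsilon_m .
\]
If $\normmax{x}\le1$ and $y=R_m(x)$, then
$y=R\big(x+\frac1n(\nabla f-\nabla f_m)(y)\big)$, so that
$\normmax{R(x)-R_m(x)}\le\frac2n\sum_{l>m}w_l$. It follows that
$\normmax{R^{nt_m}(y^{m-1})-y^m}\le2\varepsilon_m$. With $T_m=t_1+\dots+t_m$,
$(h_2)$ now gives
\[
\normmax{R^{nT_m}(\beta_1)-y^m}\le\delta/2\qquad\text{for all }m .
\]
For $n=1$ this concerns the algorithm started at $x^0=\beta_1$. Letting
$n\to\infty$ gives the same bound for the gradient flow at time $T_m$, by the
exponential formula \cite{Bre}.

In both cases there is a subsequence whose $k$th term is within $\delta$ of
$\beta_k$ in the maximum norm. Almost everywhere, $\beta_k$ takes both values
infinitely often. Moreover $\beta_k$ and $\beta_{k+1}$ differ on a set of
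measure $2\delta(1-\delta)$. The assertions follow. \epf
\end{enumerate}

\begin{remark}
Here $\norm{x^0}_q=\delta^{1/q}$. So without symmetry, (\ref{maxineq}) cannot
hold with a constant depending only on $q$, for any $q<\infty$.
\end{remark}

\begin{remark}
Linear examples show that two other assumptions of Theorem \ref{thjump} cannot
be dropped. For $(h_2)$, let $x^0=\sum c_k\phi_k$ be Menshov's orthonormal
series which diverges almost everywhere \cite{KS}, and let
$F\phi_k=(1-w_k)\phi_k$, with $F=0$ on the orthogonal complement. If $w_k$
decreases to $0$ fast enough, there are times $p_k\uparrow\infty$ with
$\norm{x^{p_k}-\sum_{l>k}c_l\phi_l}\le2^{-k}$, and $x^p$ diverges almost
everywhere. Next, $\partial f$ cannot be replaced by an arbitrary odd maximal
monotone operator. If $U$ is induced by an invertible ergodic transformation of
$[0,1]$, then $F=(I+U)/2$ satisfies $(h_1)$, $(h_2)$, $(h_3)$ and $(h_5)$, but
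its iterates need not converge almost everywhere \cite{BJR}.
\end{remark}

\section{Applications.}\label{app}
\subsection{Parallel minimization.}
Let $\R^n=\prod_{i=1}^\alpha\R^{n_i}$ carry the euclidean norm and the block
maximum norm, as in \cite{AB}. During the Jacobi algorithm, let each processor
record its initial block, and then make a new record whenever its block differs
by more than $\varepsilon$ from the last one recorded.

\begin{corollary}
Under $(h_1)$, $(h_2)$ and $(h_4)$, the total number of new records, over all
processors and all times, is at most $48\norm{x^0-u}^2/(a\varepsilon^2)$.
\end{corollary}
\pf Give the blocks a common dimension by adding coordinates, with $f=+\infty$
unless these vanish. This preserves the hypotheses. Processor $i$ makes at most
$N_\varepsilon(i)$ new records, so Theorem \ref{thjump} with the counting
measure gives the bound. \epf

\subsection{Gradient flows.}
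Let $x^0$ lie in the closure of the domain of $f$, and let $x(t)$ solve
$x'(t)\in-\partial f(x(t))$, $x(0)=x^0$. This solution is continuous from
$[0,\infty)$ to $H$ and locally Lipschitz on $(0,\infty)$ (Br\'ezis
\cite{Bre}). By Fubini's theorem it has a version for which
$t\mapsto x(t)(\omega)$ is continuous on $(0,\infty)$ for almost every
$\omega$. We use this version, and we define $N_\varepsilon$ with times in
$(0,\infty)$.

\begin{corollary}\label{flow}
Suppose $(h_1)$ and $(h_4)$, and suppose that $(I+\lambda\partial f)^{-1}$
satisfies $(h_2)$ for every $\lambda>0$. Then
\[
\varepsilon^2\int_\Omega N_\varepsilon\,d\mu\le\frac{48}a\norm{x^0-u}^2 .
\]
Almost everywhere, $x(t)$ tends to $x^0$ as $t\to0$ and to a minimizer of $f$
as $t\to\infty$. If $f$ is an even nonlinear Dirichlet form, $1<q<\infty$ and
$x^0$ also belongs to $L^q$, then
$\norm{\sup_{t>0}|x(t)|}_q\le C_q\norm{x^0}_q$.
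\end{corollary}
\pf The functional $f/n$ satisfies $(h_4)$ with the same $u$ and $a$, and
$(I+\frac1n\partial f)^{-\lfloor nt\rfloor}x^0\to x(t)$ in $H$ \cite{Bre}. For
a finite set of times, this convergence holds almost everywhere along a
subsequence. The number of jumps on these times is a lower semicontinuous
function of the values. So Theorems \ref{thjump} and \ref{thmax} and Fatou's
lemma give both inequalities on each finite set of times. Monotone convergence
extends them to all rational times, and continuity of the paths to all $t>0$.

The limits at $0$ and at $\infty$ therefore exist almost everywhere. The first
is $x^0$, by continuity in $H$. The second is the weak limit of $x(t)$, which
is a minimizer of $f$ by Bruck's theorem \cite{Bru}. \epf

\subsection{Nonlinear diffusions.}
The total variation, the energies $\int|\nabla x|^\gamma$ for $1<\gamma<\infty$
and the Cheeger energy of a metric measure space are even nonlinear Dirichlet
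forms \cite{BC,CG,AGS}. Theorems \ref{thjump} and \ref{thmax} and Corollary
\ref{flow} apply to them, with constants independent of the dimension. No
compactness, doubling property or curvature bound is needed.

Condition $(h_4)$ also allows a source term. Let $K=\R$, $1<\gamma<\infty$ and
$b\in L^2$. Let $\kappa$ be a measure on $\Omega\times\Omega$ whose marginals
vanish on $\mu$-null sets, and put
\begin{equation}\label{nonlocal}
f(x)=\frac1\gamma\int|x(\omega)-x(\omega')|^\gamma\,d\kappa(\omega,\omega')
-\ip{b,x}.
\end{equation}

\begin{corollary}
If the functional (\ref{nonlocal}) has a minimizer $u$, then the convergence
statements and jump inequalities of Theorem \ref{thjump} and Corollary
\ref{flow} hold for it, with $a$ depending only on $\gamma$.
\end{corollary}
\pf For $b=0$ it is a nonlinear Dirichlet form, by the criterion of \cite{CG}.
The linear term only translates the argument of each resolvent, so $(h_2)$
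holds for all of them. Let $h$ be in the domain of $f$, which is a linear
space. Write $s=u(\omega)-u(\omega')$ and $t=h(\omega)-h(\omega')$. The Euler
equation at $u$ gives
\[
f(u+h)-f(u)=\int\Big(\frac{|s+t|^\gamma-|s|^\gamma}\gamma
-|s|^{\gamma-2}st\Big)\,d\kappa .
\]
The integrand lies between two positive multiples of $(|s|+|t|)^{\gamma-2}t^2$,
with factors depending only on $\gamma$. This expression is even in $t$, so
$f(u-h)-f(u)\le C\,(f(u+h)-f(u))$ for some $C=C(\gamma)\ge1$. By convexity,
$(h_4)$ holds with $a=1/C$. \epf

\end{document}
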